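\documentclass[nofootinbib,aps,pra,11pt]{revtex4-2}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\wrap}{\operatorname{wrap}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eq}[1]{Eq.~(\ref{eq:#1})}
\newcommand{\sect}[1]{Section~\ref{sec:#1}}

\begin{document}

\title{Learning Hubbard Hamiltonians at the Heisenberg limit with free fermions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Hamiltonian is learned at the Heisenberg limit if its coefficients are found to error $\varepsilon$ using evolution time $\bigO(1/\varepsilon)$. Mirani and Hayden showed that this is possible, in a time independent of system size, for Hubbard models on bounded-degree graphs with complex hopping amplitudes, chemical potentials and on-site interactions. Their proof approximately decouples the system into interacting clusters and relies on a many-body bound for the resulting error. In this work, we give a short, self-contained proof of their theorem by reducing it exactly to a single-particle problem. If one spin species is completely empty or completely full, it cannot move, and the other species is free. In the full case the interaction strengths appear as on-site potentials. It therefore suffices to learn three matrices of bounded norm. Under random sign flips, the mean signal of each mode is exactly a power of one matrix element, so the decoupling error follows from a scalar inequality. We recover all the resource bounds of the theorem, using the same operations, along with its robustness to state preparation and measurement error.
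\end{abstract}

\maketitle

\section{Introduction}

Inferring a Hamiltonian from the dynamics it generates is a basic task in quantum metrology and in the calibration of quantum simulators. Its cost is usually measured by the total evolution time needed to reach error $\varepsilon$. Repeating short experiments takes time of order $1/\varepsilon^2$, whereas the best possible scaling, the Heisenberg limit, is $1/\varepsilon$. For a single frequency this limit is attained by robust phase estimation (RPE) \cite{Higgins,KLY,BG}.

Huang, Tong, Fang and Su \cite{HTFS} reached the Heisenberg limit for many-qubit Hamiltonians. They interleave the evolution with random unitaries, as in the qDRIFT algorithm \cite{Campbell}, to \textit{reshape} the Hamiltonian into decoupled clusters, and they prove that the error on each cluster is independent of system size. Some such control is necessary for large classes of Hamiltonians \cite{DOS}. The method was carried over to bosons by Li \textit{et al.}\ \cite{Li}, and to Hubbard models with real hopping and no chemical potential by Ni, Li and Ying \cite{Ni}. Independently of \cite{Ni}, Mirani and Hayden \cite{MH} treated Hubbard models with complex hopping and arbitrary chemical potentials. More recent results on fermions concern Gaussian unitaries, learned with Heisenberg scaling at a cost polynomial in system size \cite{CZ}, and local Lindbladians, learned with $1/\varepsilon^2$ scaling \cite{MFR}.

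The proof in \cite{MH}, which is the only one we know of, proceeds from one site to two sites to the whole graph. It rewrites the interacting four-mode Hamiltonian in rotated bases, isolates pairs of sites using a distance-two coloring of the edges, and invokes the many-body error analysis of \cite{HTFS}. Here we show that these three steps can be avoided. The key observation is that the interaction can be measured without any interacting dynamics. When every spin-down mode is occupied, the Pauli principle freezes that species, and $\xi_k n_{k\uparrow}n_{k\downarrow}$ acts exactly as the potential $\xi_k n_{k\uparrow}$. The whole problem then concerns $N\times N$ matrices, where $N$ is the number of sites. The norms of these matrices, unlike that of the Hamiltonian, do not grow with $N$, and this is why the evolution time does not grow either.

The other ingredients of the protocol come from earlier work. Random reshaping is from \cite{HTFS}, the use of a beamsplitter to turn a hopping amplitude into a frequency is from \cite{Li,MH}, and the probe that pairs a mode with an ancilla is from \cite{MH} (see also \cite{CZ}). An \textit{empty} species is used to simplify the two-site problem in \cite{Ni,MH}. That a full band is inert is a textbook fact, and an immobile species acts as a potential in the Falicov--Kimball model \cite{FK}. Our contribution is to freeze one species across the entire system, including the full case, and to compute the reshaped signal exactly.

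\sect{model} states the theorem. Sections \ref{sec:single} to \ref{sec:hubbard} prove it, treating in turn a single mode, a free species and the Hubbard model, and \sect{discussion} comments on the scope of the argument. Appendix \ref{app:rms} contains a short proof of the RPE guarantee, so that the only outside result we need is Hoeffding's inequality. Appendix \ref{app:local} extends the robustness statement to preparation errors that occur at every site.

\section{Results}

\subsection{Model and statement of results}\label{sec:model}

Let $G$ be a known graph on $N$ sites with degree at most $d=\bigO(1)$. Each site $k$ carries two fermionic modes $a_{k\sigma}$, $\sigma\in\{\uparrow,\downarrow\}$, with number operators $n_{k\sigma}=a^\dag_{k\sigma}a_{k\sigma}$. The Hubbard Hamiltonian is
\begin{equation}\label{eq:H}
H=\sum_{\langle k,l\rangle,\sigma}h_{kl\sigma}\,a^\dag_{k\sigma}a_{l\sigma}
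+\sum_{k,\sigma}\omega_{k\sigma}\,n_{k\sigma}
+\sum_k\xi_k\,n_{k\uparrow}n_{k\downarrow},
\end{equation}
where $\langle k,l\rangle$ runs over ordered pairs of adjacent sites, $h_{lk\sigma}=h^*_{kl\sigma}$, and $\omega_{k\sigma}$ and $\xi_k$ are real. As in \cite{MH}, all coefficients have modulus at most $1$. A fermionic linear optics (FLO) unitary is one generated by an operator quadratic in the creation and annihilation operators.

An experiment consists of a state preparation, evolution under $H$ interleaved with FLO unitaries, and a measurement. Different experiments are independent. Following \cite{MH}, we model state preparation and measurement (SPAM) error as an additive error in the local outcome probabilities: SPAM error $\delta$ means that, in each experiment, the outcome distribution of each measured pair of modes is within total variation distance $\delta$ of the noiseless one.

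\begin{theorem}[Mirani and Hayden \cite{MH}]\label{thm}
Suppose that one can prepare two-mode Gaussian states of even parity, evolve under $H$, apply two-mode FLO unitaries, and measure occupation numbers of system and ancilla modes. Then for $0<\varepsilon\le1/2$, every coefficient in \eq{H} can be estimated with root-mean-square (RMS) error at most $\varepsilon$ by a protocol that uses, in total,
\begin{enumerate}
\item evolution time $\bigO(1/\varepsilon)$,
\item $\bigO(\log^2(1/\varepsilon))$ experiments,
\item $2N$ ancilla modes,
\item $\bigO(N/\varepsilon^2)$ FLO unitaries.
\end{enumerate}
The implied constants depend only on $d$. The guarantee holds in the presence of SPAM error $\delta\le1/12$.
\end{theorem}

The statement in \cite{MH} allows unspecified polylogarithmic factors in items 2 and 4, and $\bigO(N)$ ancillae. In the proof we replace $H$ by $H/(d+2)$ and $\varepsilon$ by $\varepsilon/(d+2)$. This is a change of the unit of time and affects only the constants. From now on, \textit{all coefficients have modulus at most $1/(d+2)$}.

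\subsection{Learning a single-mode Hamiltonian}\label{sec:single}

Consider first the Hamiltonian $\lambda a^\dag a$, with $|\lambda|\le1$. Let $b$ be an ancilla mode and $\ket\Omega$ the vacuum, and define
\begin{equation}\label{eq:probe}
\ket\psi=\frac{1}{\sqrt2}(1+a^\dag b^\dag)\ket\Omega,\qquad A=2ba .
\end{equation}
The state $\ket\psi$ is Gaussian and even, and $\langle\psi|A\ket\psi=1$. After evolution for time $t$ we have $\langle A\rangle=e^{-i\lambda t}$.

To measure this signal, write $A=X+iY$, where
\begin{equation}
X=ba+a^\dag b^\dag,\qquad Y=-i(ba-a^\dag b^\dag),\qquad Z=1-a^\dag a-b^\dag b .
\end{equation}
These three operators are the Pauli matrices in the basis $\ket\Omega$, $a^\dag b^\dag\ket\Omega$, and they vanish on the two odd states. Thus $X$ or $Y$ is measured by applying the FLO unitary $e^{i\pi Y/4}$ or $e^{-i\pi X/4}$, respectively, and reading off $Z$ from the occupation numbers. The outcome lies in $[-1,1]$.

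RPE recovers $\lambda$ from such outcomes at the times $t=1,2,\dots,2^J$, even if they are biased. We use it in the following form, proved in Appendix \ref{app:rms}.

\begin{lemma}\label{lem:rpe}
Let $|\lambda|\le1$ and $m_j=64(J+1-j)$. For each $j=0,\dots,J$, suppose we are given $m_j$ independent samples in $[-1,1]$ whose means are within $1/3$ of $\operatorname{Re}e^{-i2^j\lambda}$, and likewise $m_j$ samples for $\operatorname{Im}e^{-i2^j\lambda}$. Then the estimator in \eq{estimator} has RMS error at most $28\cdot2^{-J}$.
\end{lemma}

Since $\sum_{s\ge1}s\,2^{-s}$ converges, the sample sizes satisfy
\begin{equation}\label{eq:cost}
\sum_{j}m_j=\bigO(J^2),\qquad \sum_j m_j2^j=\bigO(2^J),\qquad \sum_j m_j4^j=\bigO(4^J).
\end{equation}

\subsection{Learning a free Hamiltonian}\label{sec:free}

Next, consider a single species $a_1,\dots,a_N$ with Hamiltonian
\begin{equation}
H=Q(M):=\sum_{k,l}M_{kl}\,a_k^\dag a_l ,
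\end{equation}
where $M$ is Hermitian, $\|M\|\le1$, and the off-diagonal entries of $M$ are supported on the edges of $G$. For an $N\times N$ unitary $W$, let $\widehat W$ be the FLO unitary that fixes the vacuum and satisfies $\widehat W^\dag a_k\widehat W=\sum_lW_{kl}a_l$. The map $W\mapsto\widehat W$ respects products, and it sends $e^{-i\tau M}$ to $e^{-i\tau Q(M)}$ because $[a_k,Q(M)]=\sum_lM_{kl}a_l$.

Fix a unitary $B$ that consists of $2\times2$ blocks on disjoint edges of $G$ and is the identity elsewhere, so that $\widehat B$ is one layer of beamsplitters. Let $v_1,\dots,v_N$ be the columns of $B$. The following experiment probes all the frequencies
\begin{equation}
\lambda_k=v_k^\dag Mv_k\in[-1,1]
\end{equation}
at once. Prepare each $a_k$, with its own ancilla $b_k$, in the state $\ket\psi$. Apply $r$ steps of the form
\begin{equation}\label{eq:step}
\widehat S\,\widehat B^\dag\,e^{-i\tau H}\,\widehat B\,\widehat S,\qquad \tau=t/r,
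\end{equation}
where $S$ is a diagonal matrix of independent uniform signs, drawn afresh for each step. In other words, $\widehat S$ applies the phase shifter $e^{i\pi a_k^\dag a_k}$ to each mode with probability $1/2$. Finally, measure $X$ on every pair, or $Y$ on every pair.

\begin{lemma}\label{lem:signal}
The expectation of $A_k=2b_ka_k$ after the $r$ steps, averaged over the signs, satisfies
\begin{equation}\label{eq:signal}
\E\langle A_k\rangle=\bigl(v_k^\dag e^{-i\tau M}v_k\bigr)^r,
\qquad
\bigl|\E\langle A_k\rangle-e^{-i\lambda_kt}\bigr|\le\frac{t^2}{2r}.
\end{equation}
\end{lemma}

\begin{proof}
Put $U=B^\dag e^{-i\tau M}B$. The evolution is $\widehat W$ with $W=(S_rUS_r)\cdots(S_1US_1)$, and it commutes with $b_k$. In the initial state $\langle2b_ka_l\rangle$ equals $1$ if $l=k$, and vanishes otherwise because $b_ka_l$ then changes the parity of pair $k$. Hence the final expectation of $A_k$ is $W_{kk}$. Averaging $SUS$ over the signs deletes the off-diagonal entries of $U$. The steps are independent, so $\E W_{kk}=(U_{kk})^r$, which is the first claim.

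Now let $w=e^{i\tau\lambda_k}U_{kk}=v_k^\dag e^{-i\tau(M-\lambda_k)}v_k$. Apply $|e^{-ix}-1+ix|\le x^2/2$ in an eigenbasis of $M$. The linear term vanishes by the definition of $\lambda_k$, leaving
\begin{equation}
|w-1|\le\frac{\tau^2}{2}\,v_k^\dag(M-\lambda_k)^2v_k\le\frac{\tau^2}{2}\,v_k^\dag M^2v_k\le\frac{\tau^2}{2}.
\end{equation}
As $|w|\le1$, it follows that $|w^r-1|\le r|w-1|\le t^2/(2r)$.
\end{proof}

The first expression in \eq{signal} is the survival amplitude familiar from the quantum Zeno effect \cite{MS}. Choose $r=\kappa t^2$, for any fixed integer $\kappa\ge3$. SPAM error moves the mean of an outcome in $[-1,1]$ by at most $2\delta$, so each outcome has bias at most $1/(2\kappa)+2\delta\le1/3$. Lemma \ref{lem:rpe} therefore gives every $\lambda_k$ with RMS error at most $28\cdot2^{-J}$, from one common set of experiments. The lemma is applied to each $k$ separately, so correlations between different pairs do not matter.

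It remains to choose $B$. The identity gives $\lambda_k=M_{kk}$. For the off-diagonal entries, split the edges of $G$ greedily into at most $2d-1$ matchings, which is possible because an edge meets at most $2d-2$ others. For each matching and each $u\in\{1,-i\}$, define $B$ on every matched edge $(k,l)$ by
\begin{equation}\label{eq:hop}
v_k=\frac{\mathbf e_k+u\,\mathbf e_l}{\sqrt2},\qquad
v_l=\frac{\mathbf e_k-u\,\mathbf e_l}{\sqrt2},
\qquad\text{so that}\qquad
\frac{\lambda_k-\lambda_l}{2}=\operatorname{Re}(uM_{kl}).
\end{equation}
Here $\mathbf e_1,\dots,\mathbf e_N$ is the standard basis. The two values of $u$ give the real and imaginary parts of $M_{kl}$. In all, at most $4d-1$ choices of $B$ determine $M$.

\subsection{Learning a Hubbard Hamiltonian}\label{sec:hubbard}

We now return to \eq{H}. Call one spin species $\sigma$ \textit{active} and the other, $\bar\sigma$, the \textit{spectator}. Let $K_\sigma$ be the matrix with diagonal entries $\omega_{k\sigma}$ and off-diagonal entries $h_{kl\sigma}$, and let $\Xi=\diag(\xi_1,\dots,\xi_N)$.

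\begin{lemma}\label{lem:freeze}
Let $f\in\{0,1\}$. The subspace in which every spectator mode has occupation $f$ is invariant under $H$. On this subspace, $H$ equals the free Hamiltonian $Q(K_\sigma+f\,\Xi)$ of the active species, plus a constant.
\end{lemma}

\begin{proof}
A spectator hopping term $a^\dag_{k\bar\sigma}a_{l\bar\sigma}$ annihilates the subspace, since mode $l$ is empty if $f=0$ and mode $k$ is full if $f=1$. The other terms involve the spectators only through the operators $n_{k\bar\sigma}$, each of which equals $f$.
\end{proof}

For $f=0$ we leave the spectators in the vacuum. For $f=1$ we prepare each one, with a further ancilla $c_k$, in the even Gaussian state $a^\dag_{k\bar\sigma}c_k^\dag\ket\Omega$. The operations of \sect{free}, applied to the active species, preserve the spectator occupations. Moreover, each row of the Hermitian matrix $K_\sigma+f\,\Xi$ has absolute sum at most $1$, so its norm is at most $1$. The results of \sect{free} therefore apply without change, and the complete protocol is as follows.
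\begin{enumerate}
\item With spin down empty, learn $K_\uparrow$. This gives $\omega_{k\uparrow}$ and $h_{kl\uparrow}$.
\item With spin up empty, learn $K_\downarrow$. This gives $\omega_{k\downarrow}$ and $h_{kl\downarrow}$.
\item With spin down full, learn the diagonal of $K_\uparrow+\Xi$. Subtracting $\omega_{k\uparrow}$ gives $\xi_k$.
\end{enumerate}

Each coefficient is a linear combination of measured frequencies whose weights have total modulus at most $2$. By the triangle inequality in $L^2$, its RMS error is at most $56\cdot2^{-J}$, which is at most $\varepsilon$ for $J=\lceil\log_2(56/\varepsilon)\rceil$.

There are at most $8d-1$ settings $(\sigma,f,B)$. For each setting and each $j$ we run $2m_j$ experiments, each with evolution time $2^j$ and $\bigO(N4^j)$ FLO unitaries on one or two modes. \eq{cost} now gives items 1, 2 and 4 of the theorem. The ancillae $b_k$ and $c_k$ are reused, which gives item 3. This proves Theorem \ref{thm}.\hfill$\square$

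\section{Discussion}\label{sec:discussion}

We have seen that all the coefficients of a Hubbard Hamiltonian are visible in three invariant sectors in which the dynamics is free. Heisenberg-limited learning then reduces to estimating diagonal entries of three matrices in a few bases. One nonadaptive experiment serves for the hopping amplitudes, the chemical potentials and the interactions. The degree of the graph enters the proof only through the norms of the matrices and the number of matchings.

The reduction depends on the structure of the model: each species is conserved, and only opposite spins interact. Spin-flip terms would destroy the invariant sectors, and interactions within a species would survive in them. It would be interesting to know which other interacting models are determined by their free sectors. Our protocol also uses ancillae in every experiment, whereas \cite{MH} offers variants that avoid them for some coefficients. A further question is whether an equally short argument can dispense with most of the ancillae.

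\appendix

\section{Root-mean-square error of the frequency estimator}\label{app:rms}

Here we prove Lemma \ref{lem:rpe}. The doubling times and the linearly decreasing sample sizes are those of \cite{Higgins,KLY,BG}. The estimator is the usual successive refinement, written as a single sum so that its error telescopes. We use Hoeffding's inequality \cite{Hoeffding}: an average of $m$ independent variables in $[-1,1]$ differs from its mean by at least $s$ with probability at most $2e^{-ms^2/2}$.

Let $z_j$ be the complex number whose real and imaginary parts are the two sample averages at time $2^j$. Write $z_j=|z_j|e^{-i\phi_j}$, with $\phi_j=0$ if $z_j=0$, and set $\phi_{-1}=0$. Let $\wrap(x)$ denote the representative of $x$ modulo $2\pi$ in $(-\pi,\pi]$. The estimator is
\begin{equation}\label{eq:estimator}
\tilde\lambda=\sum_{j=0}^J2^{-j}\wrap(\phi_j-2\phi_{j-1}).
\end{equation}
Define the phase errors $\eta_j=\wrap(\phi_j-2^j\lambda)$, so that $\eta_{-1}=-\lambda/2$. Then
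\begin{equation}
\wrap(\phi_j-2\phi_{j-1})=\eta_j-2\eta_{j-1}+2\pi q_j,\qquad q_j\in\{0,\pm1\},
\end{equation}
and $q_j=0$ whenever $|\eta_j|$ and $|\eta_{j-1}|$ are both less than $\pi/3$. Summing over $j$ gives
\begin{equation}\label{eq:telescope}
\tilde\lambda-\lambda=2^{-J}\eta_J+2\pi\sum_{j=0}^J2^{-j}q_j .
\end{equation}
By Hoeffding's inequality with $s=1/4$, except with probability $4e^{-2(J+1-j)}$ we have
\begin{equation}
|z_j-e^{-i2^j\lambda}|\le\sqrt2\Bigl(\frac13+\frac14\Bigr)<\sin\frac\pi3,
\end{equation}
and hence $|\eta_j|<\pi/3$. Since $|\eta_{-1}|<\pi/3$ always holds, $\E q_j^2\le8e^{-2(J+1-j)}$. The triangle inequality in $L^2$, applied to \eq{telescope}, bounds the RMS error by
\begin{equation}
\pi2^{-J}+2\pi\sqrt8\sum_{j=0}^J2^{-j}e^{-(J+1-j)}
\le\Bigl(\pi+\frac{2\pi\sqrt8}{e-2}\Bigr)2^{-J}<28\cdot2^{-J}.
\end{equation}

\section{Analysis of preparation errors at every site}\label{app:local}

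The additive model of \sect{model} covers any SPAM noise that is small in diamond norm, as considered in \cite{Li}. One may also ask about a small constant error rate \textit{per site}. The spectators then have a finite density of defects, and Lemma \ref{lem:freeze} does not apply to the prepared state. Cluster-based protocols \cite{HTFS,MH} tolerate such noise, and we show here that ours does too. This is the only place where we use a locality estimate. It is a special case of the reshaping bound of \cite{HTFS}, which we prove directly.

Let $\widehat S$ apply independent random signs to the spectator modes as well. On the ideal states this contributes only a global sign, so the main text is unaffected. Fix a setting $(\sigma,f,B)$ and a site $k$. Let $R$ consist of $a_k$, $b_k$ and the spectator modes at the one or two sites supporting $v_k$. Assume only that the prepared state, which is independent of the signs, is within trace distance $\delta$ of the ideal state \textit{on $R$}, and that faulty readout changes the outcome distribution of pair $k$ by at most $\delta$ in total variation. We claim that the bias is still at most $1/3$ if $\delta\le1/36$ and $\kappa$ is a large enough constant depending on $d$.

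The step in \eq{step} equals $e^{-i\tau H_S}$, where $H_S=\widehat S\widehat B^\dag H\widehat B\widehat S$. Write $\nu_l=n_{l\bar\sigma}$. Averaging over the signs removes all hopping, so
\begin{equation}
\E H_S=\sum_pF_p(\nu)\,a_p^\dag a_p+\sum_l\omega_{l\bar\sigma}\nu_l,
\qquad
F_p(\nu)=v_p^\dag\bigl(K_\sigma+\diag(\xi_l\nu_l)\bigr)v_p .
\end{equation}
For each of the at most four occupation patterns $x$ of the spectators in $R$, let $P_x$ be the corresponding projector and put $O_x=A_kP_x$. Then $[\E H_S,O_x]=-F_k(x)O_x$, where $F_k(x)\in[-1,1]$.

The operator $H_S$ is a sum of even terms of norm at most $1$. Each acts on at most four sites, and $\bigO(d)$ of them meet any given site. Even operators on disjoint modes commute, so $\|[H_S,[H_S,O_x]]\|=\bigO(d^2)$. Let $\Phi(O)=\E\,e^{i\tau H_S}Oe^{-i\tau H_S}$ be the averaged step. Taylor's theorem gives
\begin{equation}
\bigl\|\Phi(O_x)-e^{-i\tau F_k(x)}O_x\bigr\|\le C\tau^2,
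\end{equation}
with $C$ depending only on $d$. Since $\Phi$ does not increase the operator norm, these errors at most add over the $r$ steps. Summing over $x$,
\begin{equation}
\Bigl\|\Phi^r(A_k)-A_k\sum_xe^{-itF_k(x)}P_x\Bigr\|\le4Cr\tau^2=\frac{4C}{\kappa}.
\end{equation}
The second operator on the left has norm $2$, is supported on $R$, and has expectation $e^{-i\lambda_kt}$ in the ideal state. Its expectation in the prepared state differs from this by at most $4\delta$. Including readout, each outcome has bias at most $4C/\kappa+6\delta$. This is at most $1/3$ for $\kappa\ge24C$ and $\delta\le1/36$, so Lemma \ref{lem:rpe} and all the resource bounds apply as before.

\end{document}
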